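\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\DC}{\textbf{DC}}
\newcommand{\DCall}{\textbf{DCv2}}
\newcommand{\LP}{\mathrm{LP}}

\title{How the coefficient distribution determines\\ the sample complexity of ER-SpUD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{complete dictionary learning} we are given $Y=AX$, with $A\in\R^{n\times n}$ invertible and $X\in\R^{n\times p}$ sparse, and must find both factors. In the standard model $X$ has independent entries, $s$ nonzeros per column on average, and nonzero values distributed as a symmetric subgaussian variable $g$.

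Spielman, Wang and Wright conjectured that their algorithm ER-SpUD needs only $O(n\log n)$ samples when $s\lesssim\sqrt n$. B{\l}asiok and Nelson, and independently Adamczak, proved this for a variant that solves quadratically many linear programs. B{\l}asiok and Nelson also showed that the original algorithm needs $n^{1.99}$ samples when $g=\pm1$. We ask for which laws of $g$ the original conjecture is true.

We show that it is true if and only if the upper quantile function $Q$ of $|g|$ satisfies $Q(\kappa u)\ge(1+\kappa\sqrt u)Q(u)$ for some $\kappa>0$ and all small $u$. If $|g|\le1$ and $\P(|g|>1-t)\asymp t^\alpha$ with $0\le\alpha<2$, the sample complexity at the worst sparsity is $\Theta((n/\log n)^{4/(2+\alpha)}\log n)$. Thus even uniform coefficients need $n^{4/3-o(1)}$ samples. For gaussian coefficients the conjecture holds, with sharp thresholds $p\sim2n\log n$ and $s\sim\sqrt{n\log n/2}$. Finally, for every bounded law, summing larger blocks of columns gives recovery with $O(n\log n)$ samples and only $O(n\log n)$ linear programs.
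\end{abstract}

\section{Introduction}

An invertible \emph{dictionary} $A\in\R^{n\times n}$ and a sparse matrix $X\in\R^{n\times p}$ are hidden. From $Y=AX$ we want to recover them, up to permuting and scaling the rows of $X$ and the columns of $A$. We work in the \emph{Bernoulli-subgaussian model} $X_{ij}=\chi_{ij}g_{ij}$. All these variables are independent, the $\chi_{ij}$ are Bernoulli with mean $\theta\le1/2$, and the $g_{ij}$ are copies of a fixed symmetric subgaussian variable $g$ with $\P(g=0)=0$. The \emph{sparsity} is $s=\theta n\ge1$.

The algorithm ER-SpUD \cite{SWW12} goes through a list of constraint vectors $r$. For each nonzero $r$ it solves
\[
\min_w\|w^TY\|_1\quad\text{subject to}\quad\ip{r,w}=1
\]
and records $w^TY$. A second stage, \textbf{Greedy}, scans the recorded vectors from sparsest to densest and keeps each one that is linearly independent of those already kept. These are returned as the rows of $X$, and $A$ follows by linear algebra. In the original version, which we call \DC, the columns of $Y$ are matched at random and the list consists of the $p/2$ sums of matched columns. In the variant \DCall{} it consists of all $\binom p2$ sums of two columns.

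The known bad example for \DC{} is the Rademacher law, in which all nonzero entries have the same magnitude. One might guess that exact ties are the only obstacle, so that any law with a density is harmless. This guess is wrong, and the purpose of this paper is to find the property of the law that does matter.

\paragraph{Conventions.} The parameters $s$ and $p$ are functions of $n$, and $p$ is even and at most $n^3$. We take $n$ large, and ``whp'' means with probability tending to $1$. Constants may depend on the law of $g$. Our statements of success and of failure hold however the solver chooses among optimal solutions.

\subsection{Prior work}

\begin{figure}[t]
\centering\small
\begin{tabular}{|cccccc|}
\hline
ref & constraints & law of $g$ & sparsity & samples & programs\\
\hline\hline
\cite{SWW12} & \DC & any & $O(\sqrt n)$ & $O(n^2\log^2n)$ & $p/2$\\
\cite{BN16} & \DC & Rademacher & $\Theta(\log n)$ & $\Omega(n^{2-\eps})$ & $p/2$\\
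\cite{Ada16,BN16} & \DCall & any & $O(\sqrt n)$ & $O(n\log n)$ & $\binom p2$\\
\hline
This work & \DC & Rademacher & worst in $O(\sqrt n)$ & $\Theta(n^2/\log n)$ & $p/2$\\
This work & \DC & uniform & worst in $O(\sqrt n)$ & $\Theta(n^{4/3}/\log^{1/3}n)$ & $p/2$\\
This work & \DC & gaussian & $(1-\eps)\sqrt{n\log n/2}$ & $(2+o(1))n\log n$ & $p/2$\\
This work & blocks & bounded & $O(\sqrt n)$ & $O(n\log n)$ & $O(n\log n)$\\
\hline
\end{tabular}
\caption{Bounds for versions of ER-SpUD. The last column counts linear programs.}\label{fig:table}
\end{figure}

Spielman, Wang and Wright \cite{SWW12} proved that \DC{} succeeds for $2\le s\lesssim\sqrt n$ and $p\gtrsim n^2\log^2n$, and conjectured that $p\gtrsim n\log n$ is enough. They also showed that programs of this kind fail once $s\ge C\sqrt{n\log n}$, which left a gap of $\sqrt{\log n}$ in the sparsity. Luh and Vu \cite{LV15} proved the central $\ell_1$ concentration estimate of the analysis for $p\gtrsim n\log^4n$.

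B{\l}asiok and Nelson \cite{BN16} and Adamczak \cite{Ada16} independently introduced \DCall{} and showed that it needs only $O(n\log n)$ samples for $s\lesssim\sqrt n$. The paper \cite{BN16} is the closest to ours. It proves that \DC{} fails for Rademacher coefficients when $s=C\log n$ and $p\le n^{2-\eps}$. It also suggests, without proof, that $n\log^4n$ samples should suffice for \DC{} with gaussian coefficients. We know of no law for which a subquadratic bound for \DC{} has been established throughout the range $s\lesssim\sqrt n$.

Other algorithms tolerate much larger sparsity in exchange for a larger polynomial number of samples \cite{BKS15,SQW15,NW22}. Our lower bounds concern ER-SpUD and say nothing about those algorithms.

\paragraph{Our contribution:} Figure~\ref{fig:table} gives a summary. For $u\ge0$ let
\[
Q(u)=\inf\{t\ge0:\ \P(|g|>t)\le u\}.
\]
This function is nonincreasing, is positive on $[0,1)$, and vanishes for $u\ge1$. Our first result decides the conjecture for every law.

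\begin{theorem}\label{thm:iff}
The following are equivalent.
\begin{enumerate}
\item[(a)] There are $C,c_0>0$ such that \DC{} succeeds whp whenever $1\le s\le c_0\sqrt n$ and $p\ge Cn\log n$.
\item[(b)] There is $\kappa\in(0,1)$ such that $Q(\kappa u)\ge(1+\kappa\sqrt u)\,Q(u)$ for all $u\in(0,\kappa)$.
\end{enumerate}
\end{theorem}

A gaussian satisfies (b), since $Q(u/2)/Q(u)-1\asymp1/\log(1/u)$ for small $u$. A gaussian rounded away from zero to an integer does not, since its $Q$ is constant on intervals whose endpoints have unbounded ratio. If $|g|\le1$ and $\P(|g|>1-t)\asymp t^\alpha$, then (b) holds exactly when $\alpha\ge2$. For smaller $\alpha$ we find the sample complexity up to constants. Call $p^*$ a \emph{threshold} if \DC{} succeeds whp for $p\ge Cp^*$ and fails whp for $p\le p^*/C$, for some constant $C$.

\begin{theorem}\label{thm:edge}
Let $|g|\le1$ and $\P(|g|>1-t)\asymp t^\alpha$ on $(0,1]$, where $0\le\alpha<2$. There are $c_0,C>0$ such that the following holds for $1\le s\le c_0\sqrt n$. If $\alpha>0$, then
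\[
p^*=n\log n\cdot\min\left\{\frac{s^{2/\alpha-1}}{\log^{2/\alpha}(2s)},\ \frac n{s^2}\right\}
\]
is a threshold. If $\alpha=0$ and $s\ge C\log n$, then $n^2\log n/s^2$ is a threshold. In both cases, the number of samples needed to cover all $s\in[1,c_0\sqrt n]$ is
\[
\Theta\big((n/\log n)^{4/(2+\alpha)}\log n\big).
\]
\end{theorem}

The Rademacher law has $\alpha=0$ and the uniform law has $\alpha=1$. For gaussians we obtain leading constants, and we close the gap in the sparsity for both versions of the algorithm.

\begin{theorem}\label{thm:gauss}
Let $g$ be standard gaussian, let $s\to\infty$ with $s=o(n)$, and fix $\eps\in(0,1/2)$.
\begin{enumerate}
\item[(a)] If $p\ge(2+\eps)n\log n$ and $s\le(1-\eps)\sqrt{n\log n/2}$, then \DC{} succeeds whp.
\item[(b)] If $p\le(2-\eps)n\log n$, then \DC{} fails whp.
\item[(c)] If $p\le n^{1+o(1)}$ and $s\ge(1+\eps)\sqrt{n\log n/2}$, then \DC{} fails whp.
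\item[(d)] Let $(2+\eps)n\log n\le p\le n^{1+o(1)}$. Then \DCall{} succeeds whp if $s\le(1-\eps)\sqrt{2n\log n}$, and fails whp if $s\ge(1+\eps)\sqrt{2n\log n}$.
\end{enumerate}
\end{theorem}

So for gaussians, trying all pairs doubles the admissible sparsity. For the laws of Theorem~\ref{thm:edge} it saves a polynomial factor in samples. When $s$ is known, the same saving can be had with far fewer programs.

\begin{theorem}\label{thm:blocks}
If $g$ is bounded, there are $C,c_0>0$ with the following property. Let $1\le s\le c_0\sqrt n$, $p\ge Cn\log n$ and $d=2+\lfloor\sqrt n/(10s)\rfloor$. Run ER-SpUD on $\lceil Cn\log n\rceil$ constraint vectors, each a sum of $d$ columns of $Y$ drawn independently and uniformly. Then it succeeds whp.
\end{theorem}

\subsection{Approach overview}

Let $x_j$ be the $j$th column of $X$ and $L_i$ the $\ell_1$ norm of its $i$th row. Put
\[
\mu=\E|g|,\qquad \sigma^2=\E g^2,\qquad L=\E L_i=\theta p\mu,\qquad N(v)=\E|\ip{v,x_1}|.
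\]
As in \cite{SWW12}, the substitution $z=A^Tw$ turns each program into
\[
\LP(b):\qquad\min_z\|z^TX\|_1\quad\text{subject to}\quad\ip{b,z}=1,
\]
where $b$ is the corresponding sum of columns of $X$. The matching is independent of $X$, so we may assume that \DC{} uses $b^j=x_{2j-1}+x_{2j}$ for $j\le p/2$.

Among $1$-sparse vectors, $\LP(b)$ prefers the row that maximizes $|b_i|/L_i$. Heavy rows are therefore at a disadvantage, which is the observation behind the lower bound of \cite{BN16}. With $p=Kn\log n$, the heaviest row exceeds the average by a relative amount of order $1/\sqrt{Ks}$. It can win only if its coordinate in $b$ leads the roughly $2s$ others by that margin. Condition (b) of Theorem~\ref{thm:iff} says that a lead of order $1/\sqrt s$ occurs with constant probability.

For the upper bounds we must show that so small a lead is enough. The criterion of \cite{SWW12} asks for a lead of order $\theta\|b\|_0$, which is a constant when $s\asymp\sqrt n$. We instead order the competing rows and charge each only for its overlap with earlier rows. The $r$th competitor then needs to trail by only $2\theta r$ plus the fluctuation of the row norms. Small coordinates of $b$ are treated together through the norm $N$, which gives the gaussian constants.

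For the lower bounds we expose half of the rows, and use a change of measure to find a row in the other half that is heavy and never has the required lead.

Section~\ref{sec:cond} gives the recovery criterion and Section~\ref{sec:laws} applies it. The probabilistic tools are in Sections~\ref{sec:background} and~\ref{sec:uniform}, which do not depend on the rest of the paper. The lower bounds are proved in Appendix~\ref{sec:lower}.

\section{Sufficient conditions for recovering a row}\label{sec:cond}

We first deal with \textbf{Greedy}. The next lemma is a version of the uniqueness theorem of \cite{SWW12} that does not need a large constant in front of $n\log n$.

\begin{lemma}\label{lem:greedy}
Let $\theta\to0$, $p/n\to\infty$ and $\theta p\ge C\log n$. Whp every row of $X$ has between $1$ and $1.2\theta p$ nonzero entries, and $\|v^TX\|_0\ge1.5\theta p$ whenever $\|v\|_0\ge2$. In that case \textbf{Greedy} succeeds as soon as a multiple of every row has been recorded.
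\end{lemma}

\begin{proof}
The claim about single rows is a Chernoff bound. Let $m=\lfloor1/(10\theta)\rfloor$. If $J\subseteq[n]$ and $2\le|J|\le m$, a column has exactly one nonzero entry in $J$ with probability at least $0.9\theta|J|$. By Chernoff and union bounds, whp every such $J$ has at least $0.75\theta|J|p$ such columns. They all lie in the support of $v^TX$ when $v$ has support $J$.

If $\|v\|_0>m$, take $J$ of size $m$ inside the support of $v$. The variable $\sum_{k\in J}v_kX_{k1}$ is nonzero with probability at least $0.08$. It is symmetric and independent of the other terms of $\ip{v,x_1}$, so $\P(\ip{v,x_1}\ne0)\ge0.04$. By Fact~\ref{fact:vc}, whp $\|v^TX\|_0\ge p/50$ for all such $v$.

Thus $X$ has rank $n$, and the multiples of its rows are strictly sparser than all other vectors in its row space. The last claim follows.
\end{proof}

\begin{definition}
Let $I$ be a set of at most $n$ columns and $b=\sum_{j\in I}x_j$. We call $I$ \emph{$(\eta,\rho)$-good for row $i$} if $b_i\ne0$ and there is a list of distinct rows $k_0=i,k_1,\dots,k_h$, forming a set $H$, such that:
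\begin{itemize}
\item[\bf(G0)] $\theta|H|\le\rho/20$, and $\sum_{j\in I}|X_{kj}|\le(\log n)^{2/3}$ for all $k\in[n]$;
\item[\bf(G1)] $|b_{k_r}|\le(1-\eta-2\theta r)|b_i|$ for $1\le r\le h$;
\item[\bf(G2)] $\theta\mu|\ip{b,v}|\le(1-\rho)|b_i|N(v)$ for every $v$ that vanishes on $H$.
\end{itemize}
\end{definition}

Goodness depends only on the columns in $I$. It forces $|b_i|$ to be the unique largest coordinate, as we see from {\bf(G1)} and from {\bf(G2)} with $v=e_k$.

\begin{theorem}\label{thm:cert}
For each $\rho\in(0,1)$ there is $C_\rho$ such that the following holds. Let $0<\eta\le1$, $p\ge n\log n$ and $\eta^2\theta p\ge C_\rho\log n$, and fix $I$. With probability at least $1-n^{-8}$, if $I$ is $(\eta,\rho)$-good for a row $i$, then $e_i/b_i$ is the unique solution of $\LP(b)$.
\end{theorem}

The proof splits the columns according to whether they meet $H$, as in \cite{SWW12}, and conditions on the columns in $I$, as in \cite{Ada16,BN16}.

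\begin{proof}
Condition on the columns in $I$, assume that $I$ is good, and fix the list. Put $m=p-|I|$, $L'=\theta m\mu$ and $\delta=\eta\rho/20$. Let $O_r$ be the sum of $|X_{k_rj}|$ over the columns $j$ in which at least one of the rows $k_0,\dots,k_{r-1}$ is nonzero. In particular $O_0=0$.

The columns outside $I$ contribute at most $\theta rL'$ to $O_r$ in expectation. Those in $I$ contribute at most $(\log n)^{2/3}\le\delta L'/2$ to any $L_k$ or $O_r$. By Fact~\ref{fact:bernstein}, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:rows}
|L_{k_r}-L'|\le\delta L'\quad\text{and}\quad O_r\le(\theta r+\delta)L'\qquad(0\le r\le h).
\end{equation}
Each column outside $I$ has a nonzero entry in $H$ with probability at most $\rho/20$. So with probability $1-e^{-\Omega_\rho(m)}$ all such columns lie in a set $S\subseteq[p]\setminus I$ of size $\lfloor\rho m/10\rfloor$, which we choose as a function of the rows in $H$. Let $R=[p]\setminus(I\cup S)$.

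Condition also on the rows in $H$. The unexposed entries are still i.i.d. Apply Theorem~\ref{thm:uniform} with accuracy $\rho/20$ to $R$ and to $S$. With probability at least $1-2n^{-10}$, every $v$ vanishing on $H$ satisfies
\begin{align}
D(v):=\sum_{j\in R}|\ip{v,x_j}|-\sum_{j\in S\cup I}|\ip{v,x_j}|
&\ge\Big(1-\frac\rho5-\frac\rho{20}\Big)mN(v)-(\log n)^{2/3}\|v\|_1\notag\\
&\ge(1-\rho/2)\,mN(v).\label{eq:off}
\end{align}
The last step uses $\|v\|_1\lesssim nN(v)$ from Lemma~\ref{lem:split}, and $m\gtrsim n\log n$.

The rest is deterministic. Write $z=u+v$, where $u$ is supported on $H$ and $v$ vanishes on $H$. Since $\ip{u,x_j}=0$ for $j\in R$, we have $\|z^TX\|_1\ge\|u^TX\|_1+D(v)$. In each column, bound $|\ip{u,x_j}|$ from below by the magnitude of the term from the earliest listed row with a nonzero entry, minus the magnitudes of the other terms. Summing over columns gives
\begin{equation}\label{eq:triangular}
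\|z^TX\|_1\ge\sum_{r=0}^h|z_{k_r}|\,(L_{k_r}-2O_r)+D(v).
\end{equation}
Let $\lambda=L_i/|b_i|$, the objective value of $e_i/b_i$. For $r\ge1$, {\bf(G1)}, \eqref{eq:rows} and $4\delta<\eta$ give
\[
\lambda|b_{k_r}|\le(1-\eta-2\theta r+\delta)L'<(1-3\delta-2\theta r)L'\le L_{k_r}-2O_r.
\]
For $v\ne0$, {\bf(G2)} and \eqref{eq:off} give $\lambda|\ip{b,v}|\le(1+\delta)(1-\rho)mN(v)<D(v)$. By \eqref{eq:triangular}, every feasible $z$ therefore has
\[
\|z^TX\|_1\ge\lambda\Big(\sum_{k\in H}|b_kz_k|+|\ip{b,v}|\Big)\ge\lambda,
\]
and the first inequality is strict unless $z$ is a multiple of $e_i$.
\end{proof}

\begin{corollary}\label{cor:success}
Fix $\rho\in(0,1)$ and $\eps>0$, and let $\theta\to0$. Suppose that with probability at least $w$ the pair $\{1,2\}$ is $(\eta,\rho)$-good for some row. Then \DC{} succeeds whp provided that
\[
p\ge n\log n\cdot\max\Big\{\frac{2+\eps}{w},\ \frac{C_\rho}{s\eta^2}\Big\}.
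\]
\end{corollary}

\begin{proof}
By symmetry each pair is good for a given row with probability at least $w/n$, independently of the other pairs. Some row lacks a good pair with probability at most $ne^{-pw/2n}\le n^{-\eps/2}$. Now apply Theorem~\ref{thm:cert} to every pair, and then Lemma~\ref{lem:greedy}.
\end{proof}

For the rest of this section let $s\le c_0\sqrt n$ with $c_0\le1/50$, and let $b=x_1+x_2$. In this range we always take $\rho=1/2$ and let $H$ be the support of $b$, listed by decreasing magnitude. Then {\bf(G2)} is trivial. The first half of {\bf(G0)} holds if $|H|\le9s+\sqrt n$. The second half holds whp by subgaussianity, and always if $g$ is bounded. There are two ways to obtain {\bf(G1)}: a lead among the order statistics, or two entries adding up in one row.

\begin{lemma}\label{lem:order}
Let $0<\delta<1/4$ and $0\le\ell\le n/2$. With probability at least $\delta e^{-3\ell}/2$, the nonzero coordinates of $b$ have magnitudes $a_0\ge\dots\ge a_h$ with $0\le h<4s$ and
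\[
a_0\ge Q(\delta/s),\qquad a_r\le Q\big(\max\{\ell,r/4\}/s\big)\quad(1\le r\le h).
\]
\end{lemma}

\begin{proof}
Realize the magnitudes of the $2n$ entries of $x_1,x_2$ as $Q(U/\theta)$, with independent variables $U$ uniform on $(0,1)$. Single out one entry. With probability at least $(\delta/n)(1-\ell/n)^{2n}\ge(\delta/n)e^{-3\ell}$, its $U$ is at most $\delta/n$ and all the others are at least $\ell/n$. Condition on this.

The other $2n-1$ variables are now uniform on $(\ell/n,1)$, so they dominate standard uniforms. By Fact~\ref{fact:daniels}, with probability at least $1/2$ the $r$th smallest is at least $r/(4n)$ for every $r$. Some row has two nonzero entries with probability at most $\theta+n\theta^2\le1/4$. So with probability at least $1/4$ the first event holds and the second does not, and this implies the conclusion. The chosen entry then has the smallest $U$, so the $2n$ choices give disjoint events.
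\end{proof}

Suppose that $|g|$ has essential supremum $1$. Call two columns an \emph{$i$-pair} if both their entries in row $i$ are at least $0.9$, no other row is nonzero in both, and they have at most $8s$ further nonzero entries.

\begin{lemma}\label{lem:collision}
Let $|g|$ have essential supremum $1$. Every $i$-pair is $(1/4,1/2)$-good for $i$. Given row $i$, two columns whose entries in that row are at least $0.9$ form an $i$-pair with probability at least $1/2$. Consequently \DC{} succeeds whp for $p\ge Cn^2\log n/s^2$.
\end{lemma}

\begin{proof}
An $i$-pair has $b_i\ge1.8$ and $|b_k|\le1$ for $k\ne i$, while $1-1/4-2\theta|H|\ge0.7>1/1.8$. The conditions on the other rows fail with probability at most $n\theta^2+1/4$, by a union bound and Markov's inequality. So Corollary~\ref{cor:success} applies with $w\gtrsim n\theta^2=s^2/n$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:laws}

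The counterpart of Corollary~\ref{cor:success} is the following theorem, proved in Appendix~\ref{sec:lower}. It says that \DC{} needs many samples if $Q$ is nearly flat on a wide interval around $1/s$.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on the law of $g$, with the following property. Let $1\le s\le\sqrt n$. Let $\eta\ge0$ and $0\le u_1\le u_2<1$, possibly depending on $n$, satisfy $Q(u_1)\le(1+\eta)Q(u_2)<\infty$. Put
\[
\Delta=s\eta^2+su_1+e^{-su_2/8}+s^2/n.
\]
If $p\le cn\log n/\Delta$, then \DC{} fails whp.
\end{theorem}

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Assume (b), and apply Lemma~\ref{lem:order} with $\delta=\kappa^2/4$ and $\ell=0$. For $1\le r\le h$ put $u=\kappa r/(4s)$. Then $u<\kappa$, $u\le r/(4s)$ and $\kappa u\ge\delta/s$. Hence
\[
a_0\ge Q(\kappa u)\ge(1+\kappa\sqrt u)Q(u)\ge(1+\kappa\sqrt u)a_r,
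\]
so that $a_r/a_0\le1-c_1\sqrt{r/s}$ with $c_1=\kappa^{3/2}/4$. Since $r<4s$, we have $2\theta r\le4c_0^2\sqrt{r/s}$. If $8c_0^2\le c_1$, then {\bf(G1)} holds with $\eta=c_1/(2\sqrt s)$. Both $w=\delta/2-o(1)$ and $s\eta^2$ are bounded below, so Corollary~\ref{cor:success} gives (a).

Now assume that (b) fails. For every $\kappa\in(0,1)$ there is $u\in(0,\kappa)$ with $Q(\kappa u)<(1+\kappa\sqrt u)Q(u)$. Apply Theorem~\ref{thm:lower} with
\[
u_1=\kappa u,\qquad u_2=u,\qquad\eta=\kappa\sqrt u,\qquad s=1/(u\sqrt\kappa).
\]
Here $s$ does not depend on $n$, and $\Delta=\kappa^{3/2}+\sqrt\kappa+e^{-1/(8\sqrt\kappa)}+o(1)$. Given any $C$, a small enough $\kappa$ makes \DC{} fail whp at this sparsity for all $p\le2Cn\log n$. So (a) fails.
\end{proof}

\subsection{Bounded laws}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Let first $\alpha>0$. The hypothesis gives $c_1u^{1/\alpha}\le1-Q(u)\le C_1u^{1/\alpha}$ on $[0,1]$. Put $f(s)=s(\log(2s)/s)^{2/\alpha}$, so that $p^*\asymp n\log n/(f(s)+s^2/n)$. Let $s_0$ be a large constant.

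If $s\le s_0$, then $p^*\asymp n\log n$. For $\theta p\le\frac12\log n$ the matrix $X$ has a zero row whp, which gives the lower bound. For the upper bound use Lemma~\ref{lem:order} with $\ell=s$ and $\delta=1/8$. It forces $h=0$, so for every $s\le c_0\sqrt n$,
\begin{equation}\label{eq:single}
\text{Corollary~\ref{cor:success} applies with }\eta=1\text{ and }w=e^{-3s}/16.
\end{equation}

Now let $s>s_0$. For the lower bound apply Theorem~\ref{thm:lower} with $u_1=0$, $u_2=16\log s/(\alpha s)$ and $\eta=2C_1u_2^{1/\alpha}\le1$. We have $Q(0)=1\le(1+\eta)(1-\eta/2)\le(1+\eta)Q(u_2)$, and $\Delta\lesssim f(s)+s^2/n$.

The upper bound follows from Lemma~\ref{lem:collision} if $f(s)\le s^2/n$, so assume that $f(s)>s^2/n$. Apply Lemma~\ref{lem:order} with $\ell=\frac16(\frac2\alpha-1)\log s$ and a constant $\delta$ so small that $C_1(4\delta)^{1/\alpha}\le c_1/2$. Put $y_r=\max\{\ell,r/4\}/s$. For $1\le r\le h$ we have $y_r<1$, because $a_r>0$. Moreover
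\[
1\ge a_0\ge1-\tfrac{c_1}2y_r^{1/\alpha},\qquad a_r\le1-c_1y_r^{1/\alpha},\qquad\text{so}\qquad a_r/a_0\le1-\tfrac{c_1}2y_r^{1/\alpha}.
\]
Thus {\bf(G1)} holds with $\eta=\frac{c_1}4(\ell/s)^{1/\alpha}$, provided that
\[
2\theta r\le\tfrac{c_1}4\big(r/(4s)\big)^{1/\alpha}\qquad(1\le r\le4s).
\]
Both sides are multiples of powers of $r$, so it suffices to check the endpoints. At $r=4s$ the inequality holds if $32c_0^2\le c_1$. At $r=1$ it holds for $s>s_0$, because $\theta<f(s)/s=(\log(2s)/s)^{2/\alpha}$. Finally $s\eta^2\asymp f(s)$ and $w\gtrsim s^{-(2/\alpha-1)/2}\gtrsim f(s)$, so Corollary~\ref{cor:success} gives the upper bound.

The function $f$ is eventually decreasing. Hence $p^*$ is largest, up to constants, where $f(s)\asymp s^2/n$. This happens at $s=n^{\alpha/(2+\alpha)}(\log n)^{2/(2+\alpha)}$, where $p^*\asymp(n/\log n)^{4/(2+\alpha)}\log n$.

Let now $\alpha=0$, so that $q=\P(|g|=1)>0$. Theorem~\ref{thm:lower} with $\eta=u_1=0$ and $u_2=q/2$ has $\Delta\le2s^2/n$ once $s\ge(16/q)\log n$. This matches Lemma~\ref{lem:collision}, and shows that the worst sparsity needs $\Omega(n^2/\log n)$ samples. Conversely, $O(n^2/\log n)$ samples suffice by Lemma~\ref{lem:collision} if $s\ge\frac14\log n$, and by \eqref{eq:single} otherwise.
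\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Rescale so that $|g|$ has essential supremum $1$. Whp every row has at most $2\theta p$ nonzero entries, of which $\Omega(\theta p)$ are at least $0.9$. Condition on row $i$, and suppose it has $m$ entries that are at least $0.9$. Among the pairs formed from these $m$ columns, the fraction of $i$-pairs has mean at least $1/2$ by Lemma~\ref{lem:collision}. Changing one column changes the fraction by at most $2/m$. By the bounded differences inequality it is at least $1/4$ with probability at least $1-e^{-m/32}$. So whp every $i$ has $\Omega(\theta^2p^2)$ $i$-pairs. Fix an $X$ with these properties.

Suppose that two given positions of a random $d$-tuple hold an $i$-pair, and draw the other $d-2$ columns. Each is nonzero in a given row with probability at most $2\theta$, and $(d-2)\theta\le1/(10\sqrt n)$. Therefore:
\begin{itemize}
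\item two of them are nonzero in a common row with probability at most $4\theta^2n\binom{d-2}2\le1/50$;
\item one of them meets the support of the $i$-pair with probability at most $9s(d-2)\cdot2\theta\le2c_0$;
\item they have more than $\sqrt n$ nonzero entries in total with probability at most $1/5$;
\item some column index is repeated with probability at most $d^2/p=o(1)$.
\end{itemize}
With probability at least $1/2$ none of these happens. Then $b_i\ge1.8$, all other $|b_k|$ are at most $1$, and $\|b\|_0\le9s+\sqrt n$, so the tuple is $(1/4,1/2)$-good for $i$.

In that event row $i$ is nonzero only at the two given positions, so different choices of positions give disjoint events. A random tuple is thus good for $i$ with probability $\Omega(\binom d2\theta^2)=\Omega(1/n)$. For large $C$, whp every row has a good tuple. The tuples are independent of $X$, so Theorem~\ref{thm:cert} applies to each of them. Lemma~\ref{lem:greedy} completes the proof.
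\end{proof}

\subsection{Gaussian coefficients}

\begin{proof}[Proof of the positive statements in Theorem~\ref{thm:gauss}]
Here $\sigma=1$ and $\mu=\sqrt{2/\pi}$. Let $B$ be the constant of Lemma~\ref{lem:split} for accuracy $\eps/8$, and fix $\zeta\in(0,1/2)$ with $2\mu\zeta B\le\eps/8$. We claim that {\bf(G2)} holds with $\rho=\eps/4$ whenever
\begin{equation}\label{eq:g2}
\max_{k\notin H}|b_k|\le2\zeta|b_i|\qquad\text{and}\qquad\sqrt\theta\,\|b\|_2\le(1-\eps/2)|b_i|.
\end{equation}
Indeed, split a vector $v$ that vanishes on $H$ as in that lemma. Then
\[
\theta\mu|\ip{b,v}|\le2\mu\zeta|b_i|\cdot\theta\|v'\|_1+\sqrt\theta\|b\|_2\cdot\mu\sqrt\theta\|v''\|_2
\le\Big(\frac\eps8+\Big(1-\frac\eps2\Big)\Big(1+\frac\eps8\Big)\Big)|b_i|N(v),
\]
and the bracket is at most $1-\eps/4$.

Let $s\le\sqrt{2n\log n}$, which implies $s^2/n\le4\log s$. Put $t=\sqrt{2\log s}$, $b=x_1+x_2$ and $H=\{k:|b_k|>\zeta t\}$. We claim that whp
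\begin{equation}\label{eq:typical}
\|b\|_\infty=(1+o(1))t,\qquad\|b\|_2^2=(2+o(1))s,\qquad\theta|H|=o(t^{-3}),
\end{equation}
and the second largest magnitude in $b$ is at most $(1-t^{-3})\|b\|_\infty$.

Whp there are $(2+o(1))s$ rows with exactly one nonzero entry, and their coordinates in $b$ are independent standard gaussians. Fact~\ref{fact:gauss} gives the claims on the two largest magnitudes among them. The rows with two nonzero entries do not interfere, since the expected number of them with $|b_k|>t/2$ is at most $2(s^2/n)s^{-1/8}=o(1)$. The estimate of $\|b\|_2^2$ is Chebyshev's inequality. Finally $\E\,\theta|H|\le4(s^2/n)s^{-\zeta^2/2}=o(t^{-4})$. This proves the claim.

For (a), let $i$ be the index of the largest $|b_k|$. Whp {\bf(G0)} holds, and {\bf(G1)} holds with $\eta=t^{-3}/2$. We also have
\[
\sqrt\theta\|b\|_2=(1+o(1))s\sqrt{2/n}\le(1-\eps+o(1))t.
\]
For $s\le\sqrt n$ the inequality holds because $t\to\infty$, and otherwise because $t\ge\sqrt{\log n}$. So \eqref{eq:g2} holds. Corollary~\ref{cor:success} applies with $w=1-o(1)$ and $s\eta^2\to\infty$, and gives (a).

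For (d) we may assume $s\ge\sqrt n$, since \DCall{} solves every program that \DC{} does. Then $t=(1+o(1))\sqrt{\log n}$. Put $y=(1-\eps/2)\sqrt{\log n}$. The number of entries of a row that lie in $[y,2y]$ is binomial with mean at least $n^{\eps/3}$. So whp every row has $\lceil\log^2n\rceil$ disjoint pairs of such entries.

Condition on row $i$ and consider one of its pairs. We have $b_i\ge2y\ge1.5\sqrt{\log n}$. The other $n-1$ coordinates are unaffected by the conditioning, and satisfy \eqref{eq:typical} with probability $1-o(1)$. In that case
\[
\sqrt\theta\|b\|_2\le(2-2\eps+o(1))\sqrt{\log n}\le(1-\eps/2)b_i.
\]
So each of these pairs is $(1/4,\eps/4)$-good for $i$ with probability $1-o(1)$, independently of the others. By a union bound, whp every row has a good pair. Apply Theorem~\ref{thm:cert} to all $\binom p2$ pairs, and then Lemma~\ref{lem:greedy}.
\end{proof}

\section{Probabilistic background}\label{sec:background}

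We list the standard results that we use besides the Chernoff and bounded differences inequalities. For a random variable $Z$ we write $\|Z\|_{L^q}=(\E|Z|^q)^{1/q}$.

\begin{fact}[Bernstein; see \cite{BLM13}]\label{fact:bernstein}
Let $W$ be a sum of $m$ independent copies of $\chi g$, or of $\chi|g|$, where $\chi$ is Bernoulli with mean at most $\theta$ and independent of $g$. For $0<t\le1$ and $q\ge2$,
\[
\P(|W-\E W|>t\mu\theta m)\le2e^{-ct^2\theta m},\qquad\|W-\E W\|_{L^q}\lesssim\sqrt{\theta mq}+q.
\]
\end{fact}

\begin{fact}[Marcinkiewicz--Zygmund]\label{fact:mz}
For i.i.d.\ centered $Z_1,\dots,Z_n$ and $q\ge2$, we have $\|\sum_kZ_k\|_{L^q}\lesssim\sqrt{qn}\,\|Z_1\|_{L^q}$.
\end{fact}

\begin{fact}[Symmetrization and contraction; {\cite[Lemma 6.3, Theorem 4.12]{LT91}}]\label{fact:contraction}
For bounded $T\subset\R^n$, $q\ge1$ and independent random signs $\epsilon_j$,
\[
\Big\|\sup_{v\in T}\Big|\sum_{j\le m}\big(|\ip{v,x_j}|-N(v)\big)\Big|\Big\|_{L^q}\le4\,\Big\|\sup_{v\in T}\Big|\sum_{j\le m}\epsilon_j\ip{v,x_j}\Big|\Big\|_{L^q}.
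\]
\end{fact}

\begin{fact}[Vapnik--Chervonenkis bound; see \cite{BLM13}]\label{fact:vc}
The sets $\{x:\ip{v,x}\ne0\}$ form a class of VC dimension at most $n$. Hence $\E\sup_v\big|p^{-1}\|v^TX\|_0-\P(\ip{v,x_1}\ne0)\big|\lesssim\sqrt{n/p}$.
\end{fact}

\begin{fact}[Mean central limit theorem; see \cite{Gol10}]\label{fact:clt}
Let $Z_k$ be independent and centered, with total variance $V$. The Wasserstein distance between $\sum_kZ_k$ and $\mathcal N(0,V)$ is at most $V^{-1}\sum_k\E|Z_k|^3$. In particular, for $v\neq0$,
\[
\big|N(v)-\sigma\sqrt{2\theta/\pi}\,\|v\|_2\big|\le C_2\|v\|_3^3/\|v\|_2^2\le C_2\|v\|_\infty,\qquad C_2=\E|g|^3/\sigma^2.
\]
\end{fact}

\begin{fact}[Daniels \cite{Dan45}]\label{fact:daniels}
Let $U_{(1)}\le\dots\le U_{(m)}$ be the order statistics of $m$ independent uniform variables on $(0,1)$. For $0<a<1$ we have $\P(U_{(r)}\ge ar/m\text{ for all }r)=1-a$.
\end{fact}

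\begin{fact}[Gaussian extremes]\label{fact:gauss}
The largest of $m$ independent standard gaussian magnitudes is $(1+o(1))\sqrt{2\log m}$ in probability. Its lead over the second largest, multiplied by $\sqrt{2\log m}$, converges in law to a standard exponential. For standard gaussian $g$ and $0\le y\le x$, we have $\P(|g|>y)\le e^{(x-y)(1+x)}\,\P(|g|>x)$.
\end{fact}

\section{Proof of the uniform deviation bound}\label{sec:uniform}

The concentration bounds of \cite{Ada16,BN16} reach a small relative error only when $p/(n\log n)$ is large. We need such an error already at $p=2n\log n$. We follow Adamczak's contraction argument, with the unit ball of $N$ in place of the $\ell_1$ ball. The next lemma describes that ball. Up to constants, descriptions of this kind are classical \cite{JS89}.

\begin{lemma}\label{lem:split}
For each $\eps\in(0,1)$ there is $B$ such that every $v\in\R^n$ is a sum $v'+v''$ of vectors with disjoint supports satisfying
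\[
\theta\|v'\|_1\le BN(v),\qquad\sigma\sqrt{2\theta/\pi}\,\|v''\|_2\le(1+\eps)N(v).
\]
In particular $\|v\|_1\lesssim(\theta^{-1}+\sqrt{n/\theta})N(v)\lesssim nN(v)$.
\end{lemma}

\begin{proof}
The norm $N$ is invariant under sign changes of coordinates, so it is nondecreasing in each $|v_k|$. Normalize $N(v)=1$. Put $\delta=\eps/C_2$ and $J=\{k:|v_k|>\delta\}$, and let $v'$ be the restriction of $v$ to $J$. Fact~\ref{fact:clt} gives $\sigma\sqrt{2\theta/\pi}\|v''\|_2\le N(v'')+C_2\delta\le1+\eps$.

The same fact gives $\sigma\sqrt{2\theta|J|/\pi}\le N(\mathbf 1_J)+C_2\le1/\delta+C_2$. So $J$ is a union of $O_\eps(1)$ sets $J'$ of size at most $1/\theta$. For each of them, considering the event that $x_1$ has exactly one nonzero entry in $J'$ yields
\[
1\ge N(v\mathbf 1_{J'})\ge\theta(1-\theta)^{|J'|-1}\mu\|v\mathbf 1_{J'}\|_1\ge\theta\mu\|v\mathbf 1_{J'}\|_1/e.
\]
Summing over the sets $J'$ bounds $\theta\|v'\|_1$.
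\end{proof}

\begin{theorem}\label{thm:uniform}
For each $\eps>0$ there is $C_\eps$ such that, if $m\ge C_\eps(n+\theta^{-1}\log n)$, then with probability at least $1-n^{-10}$,
\[
\Big|\sum_{j\le m}|\ip{v,x_j}|-mN(v)\Big|\le\eps mN(v)\qquad\text{for all }v\in\R^n.
\]
\end{theorem}

\begin{proof}
Let $Z$ be the supremum of the left side over $N(v)\le1$, and put $q=10\log n$. By symmetry $\sum_{j\le m}\epsilon_jx_j$ has the law of $W=\sum_{j\le m}x_j$. Fact~\ref{fact:contraction} and Lemma~\ref{lem:split} give
\[
\|Z\|_{L^q}\lesssim\theta^{-1}\big\|\|W\|_\infty\big\|_{L^q}+\theta^{-1/2}\big\|\|W\|_2\big\|_{L^q}.
\]
The coordinates $W_k$ are i.i.d. Since $\theta m\ge\log n$, Fact~\ref{fact:bernstein} gives $\|W_k\|_{L^q}\lesssim\sqrt{\theta mq}$. As $n^{1/q}=O(1)$, the same bound holds for $\|W\|_\infty$. By Fact~\ref{fact:mz} applied to $W_k^2-\E W_k^2$,
\[
\big\|\|W\|_2\big\|_{L^q}^2=\Big\|\sum_kW_k^2\Big\|_{L^{q/2}}\lesssim\theta mn+\sqrt{qn}\cdot\theta mq\lesssim\theta mn.
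\]
Thus $\|Z\|_{L^q}\lesssim\sqrt{m\log n/\theta}+\sqrt{mn}$, so $\|Z\|_{L^q}\le\eps m/e$ if $C_\eps$ is large. Markov's inequality gives $\P(Z>\eps m)\le e^{-q}$.
\end{proof}

\appendix
\section{Lower bounds}\label{sec:lower}

Say that row $i$ is \emph{missed} if no program has an optimal solution $z$ proportional to $e_i$. The algorithm fails if $X$ has rank less than $n$, and otherwise it fails whenever a row is missed. Comparing objective values shows that if $e_i/b_i$ solves $\LP(b)$, then
\begin{equation}\label{eq:necessary}
b_i\ne0\qquad\text{and}\qquad|b_i|/L_i\ge|b_k|/L_k\quad\text{for all }k,
\end{equation}
with the convention $0/0=0$. Throughout, $\xi$ denotes an independent copy of $X_{11}+X_{12}$.

\subsection{General laws}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\theta p\le\frac12\log n$, then $X$ has a zero row whp. So assume $\theta p>\frac12\log n$, and put
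\[
\gamma=\frac1{100}\sqrt{\frac{\log n}{\theta p}}<\frac1{50},\qquad\text{so that}\qquad\gamma L=\frac\mu{100}\sqrt{\theta p\log n}.
\]
We take $c\le10^{-4}$. Then $s\eta^2\le\Delta\le cn\log n/p$ gives $\eta\le\gamma$.

Call the first $\lceil n/2\rceil$ rows \emph{rivals} and the others \emph{candidates}. Let $\tau_j$ be the maximum of $|b^j_k|/L_k$ over the rivals $k$. A candidate $i$ \emph{leads at $j$} if $b_i^j\ne0$ and $|b_i^j|\ge(1+4\gamma)L\tau_j$. By \eqref{eq:necessary}, a candidate that never leads and has $L_i\ge(1+4\gamma)L$ is missed. Let $\phi_j\le2\theta$ be the probability, given the rivals, that a fixed candidate leads at $j$. Put $\Lambda=\sum_j\phi_j$.

\medskip\noindent\emph{Step 1: whp $\Lambda\le9c\log n$.}
The difficulty is that $L_k$ depends on $b_k^j$. To remove this dependence, split the pairs into $M=\lceil\log n\rceil$ groups of at most $2p/M$ columns each.

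We first show that whp each group contributes at most its mean plus $\gamma L$ to each $L_k$. Put $t=(300/\mu)\sqrt{\log n/(\theta p)}$, which is $O(1)$. Since $g$ is subgaussian,
\[
\log\E e^{t(|X_{11}|-\theta\mu)}\le\theta\,\E\big(e^{t|g|}-1-t|g|\big)\lesssim\theta t^2.
\]
So for one row and one group the failure probability is at most $\exp(-t\gamma L+O(\theta t^2p/M))=O(n^{-3})$, and a union bound applies.

Call a rival $k$ \emph{light} for a group $G$ if the columns outside $G$ contribute at most their mean plus $\gamma L$ to $L_k$. By Chebyshev's inequality this fails with probability $O(1/\log n)$, independently over $k$. By a Chernoff bound, whp every group has at least $n/4$ light rivals. Let $R_G$ consist of the first $\lceil n/4\rceil$ light rivals, or of the first $\lceil n/4\rceil$ rows if there are too few. The set $R_G$ is independent of the columns in $G$.

On the two events above, $L_k\le(1+2\gamma)L$ for all $G$ and all $k\in R_G$. Since $(1+4\gamma)/(1+2\gamma)>1+\gamma\ge1+\eta$, every pair $j$ of $G$ then satisfies
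\[
\phi_j\le\psi_j:=\P_\xi\Big(|\xi|>(1+\eta)\max_{k\in R_G}|b_k^j|\Big).
\]
Within a group, the variables $\psi_j$ are i.i.d.\ and lie in $[0,2\theta]$.

We next bound $\E\psi_j$. Both summands of $\xi$ are nonzero with probability $\theta^2$. Exactly one is nonzero with probability at most $2\theta$, and then $|\xi|=Q(y)$ with $y$ uniform on $(0,1)$. If $y>u_1$, put $y'=\max\{y,u_2\}$, so that $Q(y)\le(1+\eta)Q(y')$. Each $k\in R_G$ independently has $|b_k^j|\ge Q(y')$ with probability at least $2\theta(1-\theta)y'\ge\theta y'$, and one such $k$ rules out the event defining $\psi_j$. Hence
\[
n\,\E\psi_j\le\frac{s^2}n+2su_1+2s\int_0^1e^{-s\max\{y,u_2\}/4}\,dy
\le\frac{s^2}n+2su_1+(2su_2+8)e^{-su_2/4}\le16\Delta.
\]
Thus $\E\sum_j\psi_j\le8c\log n$. The sum over one group has variance at most $2\theta\cdot8c\log n$. So the whole sum has standard deviation at most $M\sqrt{16c\theta\log n}=o(1)$, and Step 1 follows.

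\medskip\noindent\emph{Step 2: some heavy candidate never leads.}
Fix rivals with $\Lambda\le9c\log n$. Let $P$ be the law of a candidate row, and let $P'$ be the same law with $\theta$ replaced by $\theta'=(1+6\gamma)\theta$. Under $P'$ the row leads at $j$ with probability $\phi_j'\le(\theta'/\theta)^2\phi_j\le2\phi_j$. So the event $F$ that it never leads has
\[
P'(F)=\prod_j(1-\phi_j')\ge e^{-4\Lambda}\ge n^{-36c}.
\]
Let $Z_j$ be the sum of the magnitudes of the row's two entries in pair $j$, so that $L_i=\sum_jZ_j$ and $\E'Z_j^2\lesssim\theta$. Under $P'(\cdot\mid F)$ the $Z_j$ are still independent. By the Cauchy--Schwarz inequality, used twice,
\[
\E'(L_i\mid F)\ge\sum_j\Big(\E'Z_j-\sqrt{\phi_j'\,\E'Z_j^2}\Big)\ge(1+6\gamma)L-O\big(\sqrt{\Lambda\theta p}\big)\ge(1+5\gamma)L,
\]
provided that $c$ is small enough. The conditional variance of $L_i$ is at most $\sum_j\E'Z_j^2/(1-\phi_j')\lesssim\theta p=o(\gamma^2L^2)$. So the event $E=F\cap\{L_i\ge(1+4\gamma)L\}$ has $P'(E)\ge n^{-36c}/2$.

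To return to $P$, note that
\[
\E_P\Big(\frac{dP'}{dP}\Big)^2=\Big(1+\frac{36\gamma^2\theta}{1-\theta}\Big)^p\le n^{0.01}.
\]
By Cauchy--Schwarz, $P(E)\ge P'(E)^2n^{-0.01}\ge n^{-1/2}$. The $\lfloor n/2\rfloor$ candidates are independent given the rivals. Hence whp one of them satisfies $E$, and it is missed.
\end{proof}

\subsection{The gaussian law}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
We may assume that $\theta p\ge\sqrt s\log n$. Indeed, if $s\le\sqrt n$, then Theorem~\ref{thm:lower} with $\eta=0$ and $u_1=u_2=1/(2s)$ covers all $p\le\frac c3n\log n$. If $s>\sqrt n$, then either $p<n$ and $X$ has rank less than $n$, or $\theta p\ge s\ge\sqrt s\log n$. By Fact~\ref{fact:bernstein}, whp $|L_k-L|\le s^{-1/5}L$ for all $k$.

Take $\lfloor\eps n/8\rfloor$ rows as candidates and the rest as rivals. Let $T_j$ be the largest $|b_k^j|$ among the rivals, and put $\eta=2s^{-1/5}$. By \eqref{eq:necessary}, on the event above a candidate $i$ is missed unless, for some $j$,
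\begin{equation}\label{eq:near}
b_i^j\ne0\qquad\text{and}\qquad|b_i^j|\ge(1-\eta)T_j.
\end{equation}
Write $\Phi(x)=\P(|\xi|>x)$. Given the rivals, \eqref{eq:near} has probability $\phi_j=\Phi((1-\eta)T_j)\le2\theta$.

Let $t=\sqrt{2\log s}$. If $T_j\le3t$, then $\phi_j\le(1+o(1))\Phi(T_j)$ by Fact~\ref{fact:gauss}, since $\eta t^2\to0$. Otherwise $\phi_j\le\Phi(2t)\le4\theta/s^2=o(1/n)$. Moreover $\E\Phi(T_j)\le1/((1-\eps/8)n)$, because $\xi$ and the rival coordinates are exchangeable. So $\Lambda=\sum_{j\le p/2}\phi_j$ has mean at most $(1-\eps/3)\log n$. The $\phi_j$ are independent, so its variance is at most $2\theta\log n$. Thus whp $\Lambda\le(1-\eps/4)\log n$.

Given such rivals, each candidate independently avoids \eqref{eq:near} for all $j$ with probability $e^{-(1+o(1))\Lambda}\ge n^{-1+\eps/5}$. Whp one of them does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(c) and of the negative statement in (d)]
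As in \cite{SWW12}, we compare a row with a spread-out feasible point. By (b) we may assume $p\ge n\log n$. Write $s=K\sqrt{n\log n/2}$, where $K\ge1+\eps$ may depend on $n$.

Whp no entry of $X$ exceeds $\log n$ in magnitude. Since $s\ge\sqrt n$, Chernoff bounds for the truncated entries show that whp every sum $b$ of two columns has $\|b\|_2^2=(2+o(1))s$ and $\|b\|_3^3=O(s)$. Then $\sqrt\theta\|b\|_2=(1+o(1))K\sqrt{\log n}\to\infty$, and Fact~\ref{fact:clt} gives $N(b)=(1+o(1))\mu\sqrt\theta\|b\|_2$.

By Theorem~\ref{thm:uniform}, whp $\|v^TX\|_1=(1+o(1))pN(v)$ for all $v$. So the feasible points $b/\|b\|_2^2$ and $e_1/b_1$ have objective values
\[
\frac{(1+o(1))L}{K\sqrt{\log n}}\qquad\text{and}\qquad\frac{(1+o(1))L}{|b_1|}.
\]
Row $1$ is therefore missed unless some constraint has $|b_1|\ge y$, for a deterministic $y=(1-o(1))K\sqrt{\log n}$.

For \DC, the expected number of such constraints is at most
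\[
2\theta p\,e^{-y^2/2}+\theta^2p\,e^{-y^2/4}\le Kn^{1/2+o(1)-(1-o(1))K^2/2}+K^2n^{o(1)-K^2/5}=o(1).
\]
For \DCall{} we have $K\ge2(1+\eps)$, and such a constraint requires an entry of row $1$ with magnitude at least $y/2$. The expected number of these entries is at most
\[
2\theta p\,e^{-y^2/8}\le Kn^{1/2+o(1)-(1-o(1))K^2/8}=o(1).
\]
In both cases row $1$ is missed whp.
\end{proof}

\end{document}
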